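# Muon–Adam Training at Nearly Linear Width: Convergence and Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is normally used together with Adam, with the two optimizers acting on different layers. A recent analysis proves linear convergence of this combination for two-layer ReLU networks of width $\widetilde\Omega(n^4/\lambda_0^4)$, where $n$ is the sample size and $\lambda_0$ is the least eigenvalue of two ReLU Gram matrices. We prove the same convergence bound for larger step sizes, under a width condition that adapts to the step sizes and the inputs. The sufficient width is $\widetilde O(n/\lambda_0)$ when the Muon step size is at most Adam's convergence rate. For all permitted step sizes it is $\widetilde O(nN/\lambda_0^4)$, where $N\le n$ measures the correlation of the inputs. We then tune Adam's momentum and obtain width $\widetilde O(n/\lambda_0)$ for the whole range of Muon step sizes, with a rate faster than the previous guarantee by a factor of order at least $\sqrt n$. This result needs no further assumption on the data and extends to every fixed depth. The exponent of $n$ in its width is optimal for two-layer networks.

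## 1 Introduction

Muon updates a weight matrix along an approximate polar factor of its momentum (Jordan et al., 2024). In large-scale training, the remaining parameters are assigned to Adam (Kingma & Ba, 2015; Liu et al., 2025). A convergence theory for this practice must handle two optimizers acting on the same residual.

Anonymous (2027, Theorem 4.1) gives such a theory for two-layer ReLU networks. The loss decays geometrically, and the exponent is the sum of an Adam term and a Muon term. The theorem requires width of order $n^4\lambda_0^{-4}\log^2(n/(\lambda_0\delta))$, and its step sizes shrink as Newton-Schulz iterations are added. That paper leaves open whether the dependence on $n$ can be reduced, with quadratic width as a benchmark, and whether the theory extends to deep networks.

In this paper, we address both questions. The width in our analysis is determined by the Muon step size divided by the joint convergence rate, because this ratio bounds the distance traveled by the hidden weights. Making Adam faster therefore reduces both the number of iterations and the number of neurons.

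**Contributions.**

- **Width adapted to the step sizes and the data.** Theorem 4.1 contains the earlier theorem and keeps both terms of its rate. On arbitrary data, the sufficient width ranges from nearly linear to at most quadratic in $n$. On weakly correlated inputs it is subquadratic for all permitted step sizes. The Adam step may be larger than before by a factor of order $\sqrt{n/\lambda_0}$, and the largest Muon step no longer depends on the Newton-Schulz depth.
- **Acceleration at nearly linear width.** With tuned Adam momentum and a warm-up, Theorem 4.2 reduces the loss by a factor $\epsilon$ in $O(\sqrt{n/\lambda_0}\log(4/\epsilon))$ iterations at width $\widetilde O(n/\lambda_0)$. It covers every fixed depth, and also exact polar updates.
- **Limits.** Proposition 4.1 shows that the exponent of $n$ cannot be reduced below one. It also shows that our tradeoff between width and displacement is essentially the best obtainable by controlling the Gram matrices on a ball.

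## 2 Related Work

**Muon.** The closest work is Anonymous (2027). We take from it the algorithm, the factor $\Phi$ that measures Muon's progress, and the strategy of comparing the momentum with the current gradient. Kim & Oh (2026) analyze finite Newton-Schulz iterations on smooth objectives. Roy & Chakraborty (2026) prove a hitting-time bound for Muon with fixed output weights at width $\Omega(n^5\lambda^{-4}\delta^{-3})$, where $\lambda$ is the least tangent kernel eigenvalue. Like them, we use the operator norm of the update to bound the change in predictions.

**Width of overparameterized networks.** For gradient descent on the hidden layer, Du et al. (2019) require width of order $n^6/\lambda^4$. Song & Yang (2019) obtain $\widetilde O(n^4/\lambda^4)$, and Oymak & Soltanolkotabi (2020) obtain $\widetilde O(n\|X\|_2^6/\lambda^4)$. Our use of matrix concentration at initialization follows these two papers. Munteanu et al. (2022) give width $O(n^2/\lambda^2)$ and $O(n^2\lambda^{-2}\log(1/\epsilon))$ iterations with paired initialization and a different scaling. For uniform spherical inputs, Razborov (2022) shows that the sufficient width depends on the ratio of the two layers' learning rates, and that it can be nearly linear. Theorem 4.1 gives a quantitative tradeoff of this kind for arbitrary inputs under Muon–Adam.

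**Acceleration.** Wang et al. (2021) analyze the heavy-ball method (Polyak, 1964) on wide ReLU networks as a perturbed linear recursion. Nguyen (2021) bases convergence of deep networks on the last layer. Liao & Kyrillidis (2024) treat the other layers as a perturbation and obtain Nesterov acceleration at width $\Omega(n^4d^2)$. Theorem 4.2 uses these ideas, together with a contracting norm that is equivalent to the Euclidean norm up to absolute constants.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. The product $\odot$ and the absolute value of a vector act coordinatewise. Unless stated otherwise, constants hidden in $\lesssim$ and $\gtrsim$ depend only on $Y$, $\varepsilon_0$ and $\mathcal B$, defined below. In width hypotheses the hidden constant is sufficiently large. For a failure probability $\delta\in(0,1)$, put $\ell:=\log(2nm/\delta)$.

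### 3.1 Problem Setup

The inputs are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, stored as the rows of $X$. The labels satisfy $|y_i|\le Y$, where $Y\ge1$. Let $\sigma(z)=\max\{z,0\}$, with the convention $\sigma'(z)=\mathbf 1\{z>0\}$. For $\Theta=(W,a)\in\mathbb R^{m\times d}\times\mathbb R^m$, define
$$f_\Theta(x)=\frac{a^\top\sigma(Wx)}{\sqrt m},\qquad \mathcal L(\Theta)=\frac1{2n}\sum_{i=1}^n\big(f_\Theta(x_i)-y_i\big)^2 .$$

### 3.2 Joint Muon–Adam Training

Fix $\beta_1,\beta_2,\beta\in[0,1)$ and $\varepsilon_0>0$. Let $g_t=\nabla_a\mathcal L(\Theta_t)$ and $G_t=\nabla_W\mathcal L(\Theta_t)$. The weights $\omega_{ts}(\beta)=(1-\beta)\beta^{t-s}/(1-\beta^{t+1})$ sum to one over $0\le s\le t$. The algorithm forms
$$\widehat m_t=\sum_s\omega_{ts}(\beta_1)g_s,\qquad \widehat v_t=\sum_s\omega_{ts}(\beta_2)\,g_s\odot g_s,\qquad M_t=\sum_s\omega_{ts}(\beta)G_s,$$
and updates
$$a_{t+1}=a_t-\gamma_t\frac{\widehat m_t}{\sqrt{\widehat v_t}+\varepsilon_0},\qquad W_{t+1}=W_t-\eta\sqrt{2\mathcal L(\Theta_t)}\;Q_K(M_t).\tag{1}$$
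The Newton-Schulz map of order $\kappa\ge1$ and depth $K\ge0$ is given by $Q_0(M)=M/\|M\|_{\mathrm F}$ and
$$Q_{k+1}=P_\kappa(Q_kQ_k^\top)Q_k,\qquad P_\kappa(s)=\sum_{j=0}^\kappa 4^{-j}\binom{2j}{j}(1-s)^j .$$
If $s_i$ are the singular values of $M/\|M\|_{\mathrm F}$, set
$$\Phi(M)=\sum_i s_i\sqrt{1-(1-s_i^2)^{(\kappa+1)^K}},\qquad \mathcal B=P_\kappa(0)^K .$$
We put $Q_K(0)=0$ and $\Phi(0)=1$. Since $Q_K$ and $\Phi$ are invariant under positive scaling, (1) is Algorithm 1 of Anonymous (2027), with the Muon schedule of that paper's main theorem.

### 3.3 Gram Matrices and Initialization

For $u\sim\mathcal N(0,I_d)$ and $D(u)=\operatorname{diag}(\sigma'(Xu))$, let
$$\mathbf K_a=\mathbb E[\sigma(Xu)\sigma(Xu)^\top],\qquad \mathbf K_W=\mathbb E[D(u)XX^\top D(u)].$$
Their least eigenvalues $\lambda_a$ and $\lambda_W$ are at most $1/2$. We use the two assumptions of the earlier theorem.

**Assumption 3.1.** $\lambda_0:=\min\{\lambda_a,\lambda_W\}>0$.

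**Assumption 3.2.** The width $m$ is even. For $j\le m/2$, rows $2j-1$ and $2j$ of $W_0$ both equal $u_j$, where the $u_j$ are independent standard Gaussian vectors. The corresponding entries of $a_0$ are a random sign and its negative.

In particular, $f_{\Theta_0}=0$. The next quantity is defined for every data set.

**Definition 3.1.** A matrix $\Gamma\in\mathbb R^{n\times n}$ is *admissible* if it is positive semidefinite, has nonnegative entries, and satisfies $\|X^\top v\|^2\le|v|^\top\Gamma|v|$ for all $v$. Let $N$ be the minimum of $\|\Gamma\|_2\max_i\Gamma_{ii}^2$ over admissible $\Gamma$.

An admissible matrix has $\Gamma_{ii}\ge1$ and $\|\Gamma\|_2\ge\|X\|_2^2$. With $\chi=\max_{i\ne l}|x_i^\top x_l|$, both $(1-\chi)I+\chi\mathbf 1\mathbf 1^\top$ and $\|X\|_2^2I$ are admissible. Hence
$$\|X\|_2^2\le N\le\min\{1+(n-1)\chi,\ \|X\|_2^6\}\le n.\tag{2}$$
If all $x_i^\top x_l$ are nonnegative, then $XX^\top$ is admissible and $N=\|X\|_2^2$.

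## 4 Main Results

### 4.1 Convergence Analysis of Muon–Adam Training

We first consider a constant Adam step $\gamma_t\equiv\gamma$. Define
$$b=1-\max\{\beta_1,\beta\},\qquad \bar\gamma=\frac{b\,\varepsilon_0}{256},\qquad\bar\eta=\frac b{512}\sqrt{\frac{\lambda_0}n},$$
$$\theta_{\mathrm A}=\frac{\gamma\lambda_a}{4\varepsilon_0n},\qquad\theta_{\mathrm M}=\frac\eta2\sqrt{\frac{\lambda_W}n},\qquad R=\frac{\eta}{\theta_{\mathrm A}+\theta_{\mathrm M}}\le2\sqrt{\frac n{\lambda_W}} .$$
The proofs for this subsection are in Appendix A.1.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose*
$$0<\gamma\le\bar\gamma,\qquad0<\eta\le\bar\eta,\qquad\mathcal B\gamma\eta\le\bar\gamma\bar\eta,\tag{3}$$
$$m\gtrsim\ell^2\left[\frac{n+NR^2}{\lambda_0}+\frac{NR^4}{n\lambda_0}+\frac{NR^8}{n^3}\right].\tag{4}$$
*With probability at least $1-\delta$, the loss along (1) is nonincreasing, and for all $T\ge0$,*
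$$\mathcal L(\Theta_T)\le\mathcal L(\Theta_0)\exp\Big(-\theta_{\mathrm A}T-\theta_{\mathrm M}\sum_{t<T}\Phi(M_t)\Big).\tag{5}$$

Since $\Phi\ge1$, the convergence is linear. The width condition simplifies as follows.

**Corollary 4.1.** *In Theorem 4.1, condition (4) can be replaced by $m\gtrsim m_\star\log^2(n/(\lambda_0\delta))$, where*

1. *$m_\star=n/\lambda_0$ if $\eta\le\theta_{\mathrm A}$;*
2. *$m_\star=nN/\lambda_0^4$ for all step sizes in (3);*
3. *$m_\star=n\|X\|_2^2\lambda_0^{-2}\log^2(2n)$ for all step sizes in (3), if all $x_i^\top x_l\ge0$.*

**Comparison with the earlier theorem.** Anonymous (2027) assumes $\beta_1^2<\beta_2$ and, with sufficiently small constants,
$$\gamma=O\Big(\frac{\varepsilon_0\sqrt{\lambda_0/n}}{1+\sqrt{\mathcal B}}\Big),\qquad\eta=O\Big(\frac{\sqrt{\lambda_0/n}}{\mathcal B(1+\sqrt{\mathcal B})}\Big).$$
These step sizes satisfy (3). Part 2 therefore gives the same conclusion with the width divided by $n^3/N\ge n^2$, and without a condition on $\beta_2$.

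**Network width.** For uniform spherical inputs with $d\gtrsim n+\log(1/\delta)$, with high probability $\|X\|_2=O(1)$ and $\lambda_0=\Omega(1)$ (Vershynin, 2018, Chapter 4; Anonymous, 2027, Proposition C.2). By (2), width $\widetilde O(n)$ then suffices for all step sizes in (3).

**Effect of Newton-Schulz iterations.** We may take $\eta=\bar\eta$ and $\gamma=\bar\gamma/\mathcal B$ for every $K$. The coefficient $\theta_{\mathrm M}$ then stays fixed while $\Phi$ grows with $K$. In the earlier theorem this coefficient decays as $\mathcal B^{-3/2}$, which outweighs the gain $\Phi\le\mathcal B$. In both theorems, the constant in the width depends on $\mathcal B$.

### 4.2 Acceleration and Deep Networks

Part 1 of Corollary 4.1 restricts the Muon step. Accelerating Adam removes this restriction, and the argument applies at any depth.

For $L\ge1$ hidden layers of width $m$, let
$$h^0=x,\qquad h^k=m^{-1/2}\sigma(W^kh^{k-1}),\qquad f_\Theta(x)=a^\top h^L .$$
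Initialize $(W^L,a)$ as in Assumption 3.2, and give the other matrices independent $\mathcal N(0,1)$ entries. Each $W^k$ follows the Muon update in (1) with its own momentum. The case $L=1$ is the model of Section 3.

**Theorem 4.2.** *Let $0<\lambda\le\lambda_a$ and $b_1=4^{-L}\sqrt{\lambda/n}$. Choose*
$$\beta_1=1-b_1,\qquad\gamma_t=\frac{\varepsilon_0(1-\beta_1^{t+1})}{b_1},\qquad0\le\eta\le\frac{4^{-L}b_1}{32}.$$
*Suppose $m\gtrsim16^L\ell^2n/\lambda$, with a constant depending only on $Y$ and $\varepsilon_0$. With probability at least $1-\delta$, for all $T\ge0$,*
$$\mathcal L(\Theta_T)\le4\,\mathcal L(\Theta_0)\exp\Big(-4^{-L-1}\sqrt{\lambda/n}\;T\Big).$$
*This holds for all $\beta,\beta_2,\kappa,K$, and also when $Q_K$ is replaced by the exact polar factor.*

The proof is in Appendix A.2.

**Convergence rate.** Take $L=1$ and $\lambda=\lambda_a$. The permitted Muon steps include all of $(0,\bar\eta]$, and the exponent per iteration is $\sqrt{\lambda_a/n}/16$. The exponent guaranteed by the earlier theorem is $O(\sqrt{\lambda_0}/n)$ for all of its step sizes. The additional speed comes from Adam: this proof uses only that the Muon direction has operator norm at most one.

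### 4.3 Limits on the Width

Write $\widehat{\mathbf K}_a(W)=m^{-1}\sigma(XW^\top)\sigma(XW^\top)^\top$. The following proposition is proved in Appendix B.

**Proposition 4.1.** *Fix an integer $k\ge2$, and let hidden constants depend on $k$. For infinitely many $n$ there are unit inputs in $\mathbb R^{k+1}$ with $\lambda_0\gtrsim n^{-3/k}\log^{-3/2}n$ and the following properties.*

1. *If $m<n/(k+2)$, the two-layer network has $\inf_\Theta\mathcal L(\Theta)>0$ for almost every $y\in[-1,1]^n$.*
2. *For every even $m$, with probability at least $1/2$ under Assumption 3.2, some $W$ satisfies*
$$\|W-W_0\|_{\mathrm F}^2\lesssim\frac{m\log^{2k+2}(nm)}{n\lambda_0},\qquad\lambda_{\min}\big(\widehat{\mathbf K}_a(W)\big)\le\frac{\lambda_0}{\log n}.$$

Since $k$ is arbitrary, part 1 excludes every sufficient width of the form $n^{1-\epsilon}\lambda_0^{-C}$. By part 2, keeping $\lambda_{\min}(\widehat{\mathbf K}_a)\gtrsim\lambda_0$ on a Frobenius ball of radius $R$ requires $m=\widetilde\Omega(n^{1-3/k}R^2)$. This nearly matches the worst case $nR^2$ of the term $NR^2$ in (4). Part 2 limits the method of proof and does not assert that training fails.

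## 5 Conclusion

Joint Muon–Adam training converges linearly at nearly linear width on any data with positive definite Gram matrices, provided Adam is fast relative to the Muon step. Tuned momentum achieves this for the full range of Muon steps and also gives acceleration.

When Muon dominates and $N$ is of order $n$, our sufficient width remains quadratic, and we do not prove that the actual trajectory needs it. As in Anonymous (2027), gradients are full-batch and $\varepsilon_0$ is a fixed constant, which dominates Adam's denominator at the widths considered. Stochastic gradients and the limit $\varepsilon_0\to0$ are outside our analysis.

# Appendix

## A Proofs of Convergence Results

We use the normalized residual $r_t=n^{-1/2}(f_{\Theta_t}(x_i)-y_i)_{i\le n}$, so that $\|r_t\|^2=2\mathcal L(\Theta_t)$ and $\|r_0\|\le Y$. The Adam update is
$$a_{t+1}-a_t=-\frac{\gamma_t}{\varepsilon_0}\Lambda_t\widehat m_t,\qquad\Lambda_t=\operatorname{diag}\Big(\frac{\varepsilon_0}{\sqrt{\widehat v_t}+\varepsilon_0}\Big).$$
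Because $\widehat v_t$ is an average of squared gradients,
$$0\preceq\Lambda_t\preceq I,\qquad\|I-\Lambda_t\|_2\le\varepsilon_0^{-1}\max_{s\le t}\|g_s\|_\infty.\tag{A.1}$$

### A.1 Proofs of Theorem 4.1 and Corollary 4.1

The proof has five steps. The first two control the network near initialization. The next two analyze Adam and Muon under an induction hypothesis, and the last closes the induction. Standard tools are collected in Appendix C.

Let $w_j$ and $V_j$ denote the rows of $W$ and $V$. Define
$$Z(W)=\frac{\sigma(XW^\top)}{\sqrt{nm}},\qquad\big(J(W,a)V\big)_i=\frac1{\sqrt{nm}}\sum_ja_j\sigma'(w_j^\top x_i)\,V_j^\top x_i .$$
With $Z_t=Z(W_t)$ and $J_t=J(\Theta_t)$, the gradients are $g_t=Z_t^\top r_t$ and $G_t=J_t^*r_t$.

#### A.1.1 Activation Changes

We bound the activation changes jointly over the inputs. The indicator of a possible change is majorized by a small constant plus a high-frequency function. The high-frequency parts are almost orthogonal across inputs.

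**Lemma A.1.** *With probability at least $1-\delta/2$, the following holds for all $\rho\ge1$, $s>0$, unit $v\in\mathbb R^n$, and $W$ with $\|W-W_0\|_{\mathrm F}\le\rho$:*
$$\big\|(J(W,a_0)-J_0)^*v\big\|_{\mathrm F}^2\le\frac Cn\left[s+\frac{N\rho^2}m\Big(\frac{\ell^2}{\lambda_a}+\frac1{s^2}\Big)\right].$$
*Here $C$ is an absolute constant.*

*Proof.* Testing $\mathbf K_a$ on $e_i-e_l$ and using that $\sigma$ is 1-Lipschitz gives
$$\|x_i-x_l\|^2\ge2\lambda_a\qquad(i\ne l).\tag{A.2}$$
Thus, for each $i$, at most one $l$ has $\|x_i+x_l\|^2<\lambda_a/2$. Every other $l\ne i$ satisfies $1-(x_i^\top x_l)^2\ge\lambda_a/4$.

First, we construct the majorant. Let $\Upsilon^2=8\log(2n)/\lambda_a$, and let $\zeta,\zeta'$ be independent standard Gaussian scalars. For $\tau>0$, put
$$\psi_\tau(z)=\mathbb E\big[e^{\mathrm i\zeta z/\tau}\mathbf 1\{|\zeta|>\Upsilon\tau\}\big].$$
This function is real, and $|\psi_\tau|\le1$. Without the indicator, the expectation equals $e^{-z^2/(2\tau^2)}$. Since $\mathbb P(|\zeta|\le\Upsilon\tau)\le\Upsilon\tau$,
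$$\mathbf 1\{|z|\le\tau\}\le\sqrt e\,\big(\Upsilon\tau+\psi_\tau(z)\big).\tag{A.3}$$
Let $\varrho=x_i^\top x_l$. Integrating over $u\sim\mathcal N(0,I_d)$ first, we find
$$\mathbb E\,\psi_\tau(u^\top x_i)\psi_\tau(u^\top x_l)=\mathbb E\left[\mathbf 1\{|\zeta|,|\zeta'|>\Upsilon\tau\}\exp\Big(-\frac{(\zeta+\varrho\zeta')^2+(1-\varrho^2)\zeta'^2}{2\tau^2}\Big)\right].$$
The density of $\zeta$ is at most $(2\pi)^{-1/2}$, so this quantity lies in $[0,\tau e^{-(1-\varrho^2)\Upsilon^2/2}]$. For fixed $i$, it is at most $\tau/(2n)$ for all but two indices $l$. Its sum over $l$ is therefore at most $3\tau$.

Next, we pass to finite width. Let $\Gamma$ attain $N$. Put $\varpi=\max_i\Gamma_{ii}$, $\|v\|_\Gamma^2=v^\top\Gamma v$, and
$$S_\tau(u)=\operatorname{diag}(\psi_\tau(Xu))\,\Gamma\,\operatorname{diag}(\psi_\tau(Xu)).$$
Then $0\preceq S_\tau(u)\preceq NI$. The entries of $\Gamma$ lie in $[0,\varpi]$, so the row sum bound gives $\|\mathbb ES_\tau(u)\|_2\le3\varpi\tau$.

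Call the numbers $2^k/\sqrt m$, for integers $k\ge0$, *scales*. At most $\min\{m,2\ell\}$ scales lie in $(0,1]$. By (C.1) and a union bound, with probability at least $1-\delta/2$, all of these satisfy
$$\Big\|\sum_{j=1}^mS_\tau(w_{0,j})\Big\|_2\le3e^2\varpi m\tau+2N\ell.\tag{A.4}$$

Finally, fix $\rho,s,v,W$ on this event. Let $\tau_j$ be the smallest scale that is at least $\|w_j-w_{0,j}\|$. Then $\sum_j\tau_j^2\le1+4\rho^2\le5\rho^2$. Put $d_j=\sigma'(Xw_j)-\sigma'(Xw_{0,j})$. The quantity to be bounded equals
$$\frac1{nm}\sum_j\|X^\top(d_j\odot v)\|^2 .$$
At most $5\rho^2(1+\varpi^2/s^2)$ indices have $\tau_j>\min\{1,s/\varpi\}$. Each contributes at most $\|\Gamma\|_2$ to the sum, for a total of at most $5N\rho^2(1+s^{-2})$.

For the remaining indices, we use $|(d_j)_i|\le\mathbf 1\{|w_{0,j}^\top x_i|\le\tau_j\}$. Admissibility of $\Gamma$ and (A.3) give
$$\|X^\top(d_j\odot v)\|^2\le e\,\big\|\Upsilon\tau_j|v|+\psi_{\tau_j}(Xw_{0,j})\odot|v|\big\|_\Gamma^2\le2e\Upsilon^2N\tau_j^2+2e\,|v|^\top S_{\tau_j}(w_{0,j})|v| .$$
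Group these indices by scale. By positive semidefiniteness, each group of quadratic forms is bounded by (A.4). The scales involved sum to at most $2s/\varpi$. The total is therefore at most $C(\Upsilon^2N\rho^2+ms+N\ell^2)$, which proves the lemma. ∎

#### A.1.2 Local Bounds

Set $c=2^{-8}$, $\mu_a=\frac12\sqrt{\lambda_a/n}$, $\mu_W=\frac12\sqrt{\lambda_W/n}$ and $\xi=c/(\mathcal BR)$. Define
$$\mathcal T=\{(W,a):\|W-W_0\|_{\mathrm F}\le2Y\mathcal BR,\ \|a-a_0\|\le6Y/\mu_a\},$$
$$\mathcal V=\{V:\|V\|_2\le1,\ \|V\|_{\mathrm F}\le\mathcal B\}.$$
The set $\mathcal V$ contains the Frobenius unit ball. By Lemma C.1, it also contains every $Q_K(M)$.

**Lemma A.2.** *Under (4), with probability at least $1-\delta$, all $v\in\mathbb R^n$, $V\in\mathcal V$ and $\Theta=(W,a)\in\mathcal T$ satisfy*
$$\mu_a\|v\|\le\|Z_0^\top v\|\le\|v\|,\qquad\|J_0^*v\|_{\mathrm F}\ge\mu_W\|v\|,\tag{A.5}$$
$$\|Z(W)-Z_0\|_{\mathrm F}\le c\mu_a,\qquad\|Z(W)^\top v\|_\infty\le c\varepsilon_0\|v\|/Y,\tag{A.6}$$
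$$\|J(\Theta)V\|\le2,\qquad\|(J(\Theta)-J_0)V\|\le\xi.\tag{A.7}$$

*Proof.* Apply Lemma C.2 with $H=X$. Outside an event of probability $\delta/4$, it gives the bounds on $Z_0$ in (A.5), and every column of $Z_0$ has norm at most $\sqrt{10\ell/m}$. The matrix $nJ_0J_0^*$ is an average of $m/2$ independent positive semidefinite matrices with mean $\mathbf K_W$ and norm at most $n$. By (C.1), the bound on $J_0$ fails with probability at most $\delta/4$. We also work on the event of Lemma A.1.

By (2) and the Lipschitz property of $\sigma$,
$$\|Z(W)-Z_0\|_{\mathrm F}\le2Y\mathcal BR\sqrt{N/(nm)}.$$
Condition (4) makes this an arbitrarily small multiple of $\mu_a$. Together with the column bound, this proves (A.6).

Cauchy–Schwarz gives $\|J(W,a)V\|\le\|a\|\,\|VX^\top\|_{\mathrm F}/\sqrt{nm}$, and $\|VX^\top\|_{\mathrm F}\le\min\{\sqrt n,\mathcal B\sqrt N\}$. By (4), $\|a\|\le2\sqrt m$ on $\mathcal T$, which proves the first bound in (A.7). The same estimate and (4) give
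$$\|J(W,a-a_0)V\|\le12Y\mathcal B\sqrt{N/(\lambda_am)}\le\xi/2.$$
Now apply Lemma A.1 with $\rho=1+2Y\mathcal BR$ and $s=c'n/R^2$, where $c'>0$:
$$R^2\|(J(W,a_0)-J_0)V\|^2\lesssim c'+\frac{NR^2(1+R^2)}{nm}\Big(\frac{\ell^2}{\lambda_a}+\frac{R^4}{c'^2n^2}\Big).$$
Choose $c'$ small, and then the constant in (4) large, using $R^6\le R^2+R^8$. This yields $\|(J(W,a_0)-J_0)V\|\le\xi/2$. Since $J$ is linear in $a$, (A.7) follows. ∎

#### A.1.3 Analysis of the Adam Update

The rest of the argument is deterministic, on the event of Lemma A.2. Write $\alpha=\gamma/\varepsilon_0$, $\theta=\theta_{\mathrm A}+\theta_{\mathrm M}=\alpha\mu_a^2+\eta\mu_W$ and $\Phi_t=\Phi(M_t)\in[1,\mathcal B]$. Condition (3) gives
$$\alpha\le cb,\qquad\eta\le cb\min\{\mu_a,\mu_W\},\qquad\alpha\eta\Phi_t\le c^2b^2\mu_W.\tag{A.8}$$
Define
$$A_t=\|Z_0^\top r_t\|,\qquad E_t=\alpha A_t^2+\eta\mu_W\Phi_t\|r_t\|^2,\qquad\Psi(v)=4\alpha\|Z_0^\top v\|+4\eta\|v\| .$$
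By (A.5) and (A.8), $E_t\ge\theta\|r_t\|^2$, and the norm $\Psi$ satisfies
$$\Psi(v)\le8cb\|Z_0^\top v\|\le(b/2)\|v\|.\tag{A.9}$$
We measure the momentum lag in this norm, which is what permits the larger Adam step.

The induction hypothesis $(\mathrm H_t)$ states that $\Theta_0,\dots,\Theta_t\in\mathcal T$ and that, for every $s<t$,
$$\|a_{s+1}-a_s\|\le2\alpha A_s,\qquad\|r_{s+1}-r_s\|\le\Psi(r_s),\qquad\|r_{s+1}\|^2\le\|r_s\|^2-E_s.\tag{A.10}$$

**Lemma A.3.** *Assume $(\mathrm H_t)$. For $\beta'\in\{\beta_1,\beta\}$,*
$$\sum_{s\le t}\omega_{ts}(\beta')\|r_s-r_t\|\le2\Psi(r_t)/b.\tag{A.11}$$
*Moreover, $\|a_{t+1}-a_t+\alpha Z_0^\top r_t\|\le34c\,\alpha A_t$. In particular, $\|a_{t+1}-a_t\|\le2\alpha A_t$.*

*Proof.* For $k<t$, the triangle inequality, (A.9) and (A.10) give $\Psi(r_{k+1})\ge(1-b/2)\Psi(r_k)$. Also,
$$\sum_{s\le k}\omega_{ts}(\beta')=\beta'^{\,t-k}\frac{1-\beta'^{\,k+1}}{1-\beta'^{\,t+1}}\le(1-b)^{t-k}.$$
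After telescoping $r_t-r_s$, the left side of (A.11) is at most
$$\sum_{k<t}(1-b)^{t-k}\Psi(r_k)\le\Psi(r_t)\sum_{i\ge1}\Big(\frac{1-b}{1-b/2}\Big)^i\le\frac{2\Psi(r_t)}b .$$

Next, write $g_s-Z_0^\top r_t=Z_s^\top(r_s-r_t)+(Z_s-Z_0)^\top r_t$, and note that $\|Z_s\|_2\le2$. Averaging and using (A.6), (A.11) and (A.9), we obtain
$$\|\widehat m_t-Z_0^\top r_t\|\le4\Psi(r_t)/b+c\mu_a\|r_t\|\le33cA_t .$$
Since $\|r_s\|\le Y$ for $s\le t$, (A.1) and (A.6) give $\|I-\Lambda_t\|_2\le c$. Hence $\|\Lambda_t\widehat m_t-Z_0^\top r_t\|\le34cA_t$. ∎

#### A.1.4 Analysis of the Muon Update

**Lemma A.4.** *Assume $(\mathrm H_t)$, and let $Q=Q_K(M_t)$. For every $\Theta\in\mathcal T$,*
$$\eta\|r_t\|\,\langle r_t,J(\Theta)Q\rangle\ge\eta\mu_W\Phi_t\|r_t\|^2-75cE_t .$$

*Proof.* Put $\nu=4\Psi(r_t)/b+\xi\|r_t\|$. We have $G_s-J_0^*r_t=J_s^*(r_s-r_t)+(J_s-J_0)^*r_t$. Therefore (A.7) and (A.11) give
$$|\langle M_t-J_0^*r_t,V\rangle|\le\nu\qquad(V\in\mathcal V).$$
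In particular, $\|M_t\|_{\mathrm F}\ge\mu_W\|r_t\|-\nu$. By (A.7) and Lemma C.1,
$$\langle r_t,J(\Theta)Q\rangle\ge\langle M_t,Q\rangle-2\nu\ge\Phi_t\big(\mu_W\|r_t\|-3\nu\big).$$
It remains to bound
$$\eta\Phi_t\|r_t\|\nu=\frac{16}b\alpha\eta\Phi_tA_t\|r_t\|+\frac{16}b\eta^2\Phi_t\|r_t\|^2+\eta\Phi_t\xi\|r_t\|^2 .$$
By the third bound in (A.8), the first term is at most $16c\,(\alpha A_t^2)^{1/2}(\eta\mu_W\Phi_t\|r_t\|^2)^{1/2}\le8cE_t$. By the second bound, the second term is at most $16cE_t$. The last term is at most $cE_t$, because $\eta\Phi_t\xi\le c\eta/R=c\theta$. The sum is at most $25cE_t$. ∎

#### A.1.5 Completion of the Proof

*Proof of Theorem 4.1.* The hypothesis $(\mathrm H_0)$ is immediate. Assume $(\mathrm H_t)$.

First, we show that $\Theta_{t+1}\in\mathcal T$. By (A.10), $\|r_s\|\le Y(1-\theta/2)^s$ for $s\le t$. Hence
$$\|W_{t+1}-W_0\|_{\mathrm F}\le\eta\mathcal B\sum_{s\le t}\|r_s\|\le2Y\mathcal BR .$$
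For $s<t$ we have $\alpha\mu_aA_s\|r_s\|\le E_s\le2\|r_s\|(\|r_s\|-\|r_{s+1}\|)$. It follows that $2\alpha A_s\le4(\|r_s\|-\|r_{s+1}\|)/\mu_a$, which also holds when $r_s=0$. Summing, and using Lemma A.3 for the last step, gives
$$\|a_{t+1}-a_0\|\le4Y/\mu_a+2\alpha A_t\le6Y/\mu_a .$$

Next, we prove (A.10) for $s=t$. Integrating $\sigma'$ along the update gives the exact identity
$$r_{t+1}-r_t=Z_{t+1}(a_{t+1}-a_t)-\eta\|r_t\|\int_0^1J\big((1-\tau)W_t+\tau W_{t+1},\,a_t\big)Q_K(M_t)\,d\tau .$$
All parameters in the integral lie in $\mathcal T$. By Lemma A.3 and (A.7),
$$\|r_{t+1}-r_t\|\le4\alpha A_t+2\eta\|r_t\|\le\Psi(r_t).$$
By (A.8), $\Psi(r_t)^2\le32(\alpha^2A_t^2+\eta^2\|r_t\|^2)\le32cE_t$. Since $\|(Z_{t+1}-Z_0)^\top r_t\|\le cA_t$, Lemma A.3 also gives
$$\langle r_t,Z_{t+1}(a_{t+1}-a_t)\rangle\le-(1-36c)\alpha A_t^2 .$$
Together with Lemma A.4, this yields $\langle r_t,r_{t+1}-r_t\rangle\le-(1-111c)E_t$. Therefore
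$$\|r_{t+1}\|^2\le\|r_t\|^2-(2-254c)E_t\le\|r_t\|^2-E_t ,$$
and $(\mathrm H_{t+1})$ holds.

Finally, $E_t\ge(\theta_{\mathrm A}+\theta_{\mathrm M}\Phi_t)\|r_t\|^2$. Iterating and using $1-x\le e^{-x}$ proves (5). ∎

*Proof of Corollary 4.1.* If $\eta\le\theta_{\mathrm A}$, then $R\le1$, and the bracket in (4) is at most $4n/\lambda_0$. In general, $R^2\le4n/\lambda_W$ bounds the bracket by a constant times
$$nN\big(\lambda_0^{-1}\lambda_W^{-2}+\lambda_W^{-4}\big).$$
This gives part 2. If all inner products are nonnegative, (A.2) implies $|x_i^\top x_l|\le1-\lambda_a$ for $i\ne l$. Lemma C.3 then gives $\lambda_W^2\gtrsim\lambda_0/\log(2n)$, and part 3 follows from $N=\|X\|_2^2$.

In each case $m_\star$ is bounded by a fixed power of $n/\lambda_0$. Hence $m\gtrsim m_\star\log^2(n/(\lambda_0\delta))$ with a large enough constant implies $m\gtrsim m_\star\ell^2$. ∎

### A.2 Proof of Theorem 4.2

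We start with the heavy-ball recursion for fixed features.

**Lemma A.5.** *Let $0<b_1\le1/4$ and $\beta_1=1-b_1$. Suppose $Z\in\mathbb R^{n\times m}$ has $n$ singular values, all in $[b_1,1]$. For $z=(r,q)\in\mathbb R^n\times\mathbb R^m$, put*
$$\mathcal Mz=(r-Zp,\ \beta_1p),\qquad p=q+Z^\top r .$$
*There is a norm $\|\cdot\|_\star$ such that*
$$\tfrac12\|z\|\le\|z\|_\star\le2\|z\|,\qquad\|(r,0)\|_\star\le\|r\|,\qquad\|\mathcal Mz\|_\star\le(1-b_1/2)\|z\|_\star .$$

*Proof.* In the singular bases of $Z$, the map $\mathcal M$ splits into multiplication by $\beta_1$ on $\ker Z$ and blocks
$$\mathcal M_s=\begin{pmatrix}1-s^2&-s\\ \beta_1s&\beta_1\end{pmatrix},\qquad s\in[b_1,1].$$
On such a block, define
$$\mathcal Q_s(z)=s^{-1}\det[z,\mathcal M_sz]=\beta_1r^2+(s-b_1/s)\,rq+q^2 .$$
Since $\det\mathcal M_s=\beta_1$, we have $\mathcal Q_s(\mathcal M_sz)=\beta_1\mathcal Q_s(z)$. Since $|s-b_1/s|\le1$ and $\beta_1\ge3/4$, we have $\frac14\|z\|^2\le\mathcal Q_s(z)\le\frac32\|z\|^2$. Let $\|z\|_\star^2$ be the sum of these forms and the squared Euclidean norm on $\ker Z$. The claims follow from $\sqrt{\beta_1}\le1-b_1/2$. ∎

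*Proof of Theorem 4.2.* Let $H^k(W)$ have rows $h^k(x_i)$. Set $Z(W)=H^L(W)/\sqrt n$ and $Z_t=Z(W_t)$, so that $g_t=Z_t^\top r_t$.

First, we control the initialization. The identity $\sigma(z)=(z+|z|)/2$ and Gaussian symmetry give $\mathbb E[\sigma(Hu)\sigma(Hu)^\top]\succeq HH^\top/4$ for every $H$. Apply Lemma C.2 to each layer conditionally on the previous ones, with $\delta/L$ in place of $\delta$. This changes $\ell$ by at most a factor of two, because $L\le m$. With probability at least $1-\delta/4$, for all $1\le k\le L$, the rows of $H^k(W_0)$ have norm at most one and
$$H^k(W_0)H^k(W_0)^\top\succeq4\cdot16^{-k}\lambda I .$$
On this event the singular values of $Z_0$ lie in $[b_1,1]$, and its columns have norm at most $\sqrt{20\ell/m}$.

A standard Gaussian $p\times m$ matrix has operator norm at most $\sqrt p+\sqrt m+x$ with probability at least $1-e^{-x^2/2}$ (Vershynin, 2018, Section 7.3). Take $x=0.4\sqrt m$, and for the paired layer take $p=m/2$ and multiply by $\sqrt2$. With probability at least $1-\delta/2$, we get $\|W_0^k\|_2\le3\sqrt m$ for all $2\le k\le L$.

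Next, we bound the change in features. Let $\mathcal W=\{W:\max_k\|W^k-W_0^k\|_2\le4^{-L}Y\}$. Take $W,W'\in\mathcal W$ and put $\Delta=\max_k\|W^k-W'^k\|_2$. On any training input, the distances $e_k=\|h^k(W)-h^k(W')\|$ satisfy $e_0=0$ and
$$e_k\le4e_{k-1}+\Delta\,\|h^{k-1}(W')\|/\sqrt m .$$
Taking $W'=W_0$ shows that $\|h^k\|\le1+Y/\sqrt m\le2$ throughout $\mathcal W$. For general $W'$, the recursion then gives
$$\|Z(W)-Z(W')\|_{\mathrm F}\le4^L\Delta/\sqrt m.\tag{A.12}$$

Finally, we follow the trajectory. Put $q_0=0$, $p_t=q_t+g_t$ and $q_{t+1}=\beta_1p_t$. The schedule $\gamma_t$ cancels the bias correction, so $a_{t+1}-a_t=-\Lambda_tp_t$. Thus
$$r_{t+1}=r_t-Z_{t+1}\Lambda_tp_t+(Z_{t+1}-Z_t)a_t.\tag{A.13}$$
Let $z_t=(r_t,q_t)$, and take $\mathcal M$ and $\|\cdot\|_\star$ from Lemma A.5 with $Z=Z_0$. We prove by induction that
$$\|z_t\|_\star\le(1-b_1/8)^t\|r_0\|.\tag{A.14}$$

This holds at $t=0$. Assume it holds through time $t$, so that $\|z_s\|\le2Y(1-b_1/8)^s$ for $s\le t$. Every Muon direction has operator norm at most one, and
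$$\sum_{s\le t}\eta\|r_s\|\le16Y\eta/b_1\le4^{-L}Y .$$
Hence $W_0,\dots,W_{t+1}\in\mathcal W$. Put $\epsilon=b_1/256$. The width hypothesis reads $m\gtrsim\ell^2/b_1^2$, so (A.12) and (A.1) give
$$\max_{s\le t+1}\|Z_s-Z_0\|_{\mathrm F}\le\frac Y{\sqrt m}\le\epsilon,\qquad\|I-\Lambda_t\|_2\le\frac{2Y(\sqrt{20\ell}+Y)}{\varepsilon_0\sqrt m}\le\epsilon .$$
Consequently $\|p_s\|\le3\|z_s\|$ for $s\le t$, and $\|a_t\|\le\sqrt m+48Y/b_1\le2\sqrt m$.

Let $\tilde p=q_t+Z_0^\top r_t$. The preceding bounds and (A.12) imply
$$\|p_t-\tilde p\|\le\epsilon\|z_t\|,\qquad\|Z_{t+1}\Lambda_tp_t-Z_0\tilde p\|\le7\epsilon\|z_t\|,\qquad\|(Z_{t+1}-Z_t)a_t\|\le2\cdot4^L\eta\|z_t\| .$$
By (A.13),
$$\|z_{t+1}-\mathcal Mz_t\|\le(8\epsilon+2\cdot4^L\eta)\|z_t\|\le\tfrac3{32}b_1\|z_t\| .$$
Lemma A.5 now gives $\|z_{t+1}\|_\star\le(1-b_1/2+3b_1/8)\|z_t\|_\star$, which proves (A.14). Therefore $\|r_T\|^2\le4e^{-b_1T/4}\|r_0\|^2$, as claimed. ∎

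## B Proof of Proposition 4.1

Let $q$ be a large even integer and $n=q^k$. For $z\in\{0,\dots,q-1\}^k$, put $\tilde x_z=(1,z/q)$ and $x_z=\tilde x_z/\|\tilde x_z\|$. These inputs have nonnegative inner products, and their pairwise distances are $\gtrsim1/q$. Lemma C.3 gives the stated bound on $\lambda_0$.

The attainable prediction vectors form the image of $\mathbb R^{m(k+2)}$ under a semialgebraic map. If $m(k+2)<n$, the closure of this image has dimension less than $n$, and hence measure zero. This proves part 1.

For part 2, let $\varsigma_z=(-1)^{z_1+\dots+z_k}$ and $v_z=\varsigma_z\|\tilde x_z\|$, so that $\|v\|^2\ge n$. Since $q$ is even and $k\ge2$, both $\sum_z\varsigma_z$ and $\sum_z\varsigma_z\tilde x_z$ vanish. Hence
$$F(u):=\sum_zv_z\sigma(u^\top x_z)=\frac12\sum_z\varsigma_z|u^\top\tilde x_z| .$$
Write $u=(u^{(0)},\dots,u^{(k)})$ and $\mathcal D(\omega)=\sum_{j=0}^{q-1}(-1)^je^{\mathrm ij\omega}$. The formula $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}ds$ gives
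$$|F(u)|\le\frac1\pi\int_0^\infty\prod_{l=1}^k\big|\mathcal D(su^{(l)}/q)\big|\,\frac{ds}{s^2}.$$
Summing the geometric series, or pairing consecutive terms, shows that
$$|\mathcal D(\omega)|\le\min\{q,\ |\cos(\omega/2)|^{-1},\ q|\omega|/2\}.$$

A centered Gaussian reduced modulo $2\pi$ has density at most $2/\pi$ on $[\pi/2,3\pi/2]$. Indeed, its density at each preimage is at most its average over the adjacent interval of length $\pi/2$ toward the origin, and these intervals are disjoint. Outside this arc, $|\mathcal D|\le\sqrt2$. Thus $\mathbb E|\mathcal D(su^{(l)}/q)|\lesssim\min\{s,\log q\}$. Independence of the coordinates and $k\ge2$ then give
$$\mathbb E|F(u)|\le B:=C_k\log^kn .$$

By Markov's inequality and a Gaussian tail bound, with probability at least $1/2$,
$$\frac1m\sum_j|F(w_{0,j})|\le4B,\qquad\max_j\|w_{0,j}\|^2\lesssim\log(2m).$$
Put $\tau=n\lambda_0/(4B\log n)$. Obtain $W$ from $W_0$ by setting to zero every row with $|F(w_{0,j})|>\tau$. At most $4mB/\tau$ rows change, which gives the bound on $\|W-W_0\|_{\mathrm F}^2$. Since $F(0)=0$,
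$$v^\top\widehat{\mathbf K}_a(W)v=\frac1m\sum_jF(w_j)^2\le4B\tau\le\frac{\lambda_0}{\log n}\|v\|^2 .$$
This proves part 2. ∎

## C Technical Lemmas

### C.1 Newton-Schulz Iterations

The following estimates appear in Anonymous (2027, Lemma D.1); see also Kim & Oh (2026). We include the short proof.

**Lemma C.1.** *For every $M$, we have $\|Q_K(M)\|_2\le1$, $\|Q_K(M)\|_{\mathrm F}\le\mathcal B$, $1\le\Phi(M)\le\mathcal B$, and $\langle M,Q_K(M)\rangle\ge\Phi(M)\|M\|_{\mathrm F}$.*

*Proof.* Assume $M\ne0$. The polynomial $P_\kappa(1-x)$ truncates the series of $(1-x)^{-1/2}$, whose coefficients are positive. Hence $\sum_{j\le\kappa}x^j\le P_\kappa(1-x)^2\le(1-x)^{-1}$ on $[0,1)$. One iteration preserves the singular vectors and maps a singular value $s\in[0,1]$ to $s'=sP_\kappa(s^2)$. Therefore
$$0\le1-s'^2\le(1-s^2)^{\kappa+1},\qquad 0\le s'\le P_\kappa(0)s .$$
Iterating proves the two norm bounds and the inner product bound. Cauchy–Schwarz then gives $\Phi\le\mathcal B$, and $\Phi\ge\sum_is_i^2=1$. ∎

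### C.2 Gram Matrices

We use the matrix Chernoff inequalities (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $B$, and suppose $\mu_-I\preceq\mathbb ES\preceq\mu_+I$. Then
$$\mathbb P\big(\lambda_{\min}(S)\le\mu_-/2\big)\le ne^{-\mu_-/(8B)},\qquad\mathbb P\big(\|S\|_2\ge x\big)\le ne^{-x/B}\quad(x\ge e^2\mu_+).\tag{C.1}$$

**Lemma C.2.** *Let $H$ have $n$ rows of norm at most one, and suppose $\mathbb E[\sigma(Hu)\sigma(Hu)^\top]\succeq\lambda I$ with $\lambda>0$. Let $U$ have $m$ standard Gaussian rows, either independent or repeated in independent pairs. Put $H_+=m^{-1/2}\sigma(HU^\top)$. If $m\ge C\ell^2n/\lambda$ for a large absolute constant $C$, then with probability at least $1-\delta/4$:*

- *$H_+H_+^\top\succeq\lambda I/4$;*
- *every row of $H_+$ has norm at most one;*
- *every entry of $H_+$ is at most $\sqrt{10\ell/m}$.*

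*Proof.* The event $\|Hu\|_\infty^2>10\ell$ has probability at most $2ne^{-5\ell}\le\delta/(16m^5)$. A union bound gives the last claim.

Replace $\sigma(Hu)\sigma(Hu)^\top$ by zero on this event. Since $\mathbb E\|Hu\|^4\le3n^2$, Cauchy–Schwarz shows that the mean changes by at most $nm^{-5/2}\le\lambda/2$ in operator norm. The truncated matrices have norm at most $10n\ell$ and are dominated by the original ones. By (C.1), the first claim fails with probability at most $n\exp(-m\lambda/(320n\ell))$.

Each squared row norm of $H_+$ is an average of at least $m/2$ independent variables with mean at most $1/2$ and bounded subexponential norm. By Bernstein's inequality, the second claim fails with probability at most $ne^{-c_0m}$, for an absolute constant $c_0>0$. For large $C$, the three failure probabilities sum to at most $\delta/4$. ∎

The last lemma uses the standard Hadamard power argument, as in Oymak & Soltanolkotabi (2020).

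**Lemma C.3.** *If $|x_i^\top x_l|\le1-s$ for all $i\ne l$, where $s\in(0,1]$, then, with absolute constants,*
$$\lambda_W\gtrsim\big(s/\log(2n)\big)^{1/2},\qquad\lambda_a\gtrsim\big(s/\log(2n)\big)^{3/2}.$$

*Proof.* As functions of $\varrho=x_i^\top x_l$, the entries of $\mathbf K_W$ and $\mathbf K_a$ are
$$k_W(\varrho)=\frac\varrho4+\frac{\varrho\arcsin\varrho}{2\pi},\qquad k_a(\varrho)=k_W(\varrho)+\frac{\sqrt{1-\varrho^2}}{2\pi}.$$
Since $k_a'(\varrho)=1/4+(\arcsin\varrho)/(2\pi)$, both power series have nonnegative coefficients. The coefficients of $\varrho^{2j}$ are of order $j^{-3/2}$ and $j^{-5/2}$, respectively.

Every Hadamard power of $XX^\top$ is positive semidefinite. For $j\ge\log(2n)/s$, the power $2j$ has unit diagonal and off-diagonal entries at most $1/(2n)$, so it dominates $I/2$. Summing over these $j$ proves both bounds. ∎
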